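# Formation Control on Grids with Sparse Random Holes: Distance Optimality Can Cost a Polynomial Factor in Time

Claude

*Autonomous unpublished manuscript*

*Abstract*— Consider moving $\Theta(N^2)$ indistinguishable agents, nearly horizontally and without collisions, from the left third of an $N\times N$ grid to its right third. Each vertex has been removed independently with a fixed, sufficiently small probability $p>0$, and the agents and goals lie in the largest component. We show that, with high probability, every such task can be completed in $O(N)$ steps, whereas every distance optimal schedule needs $\Omega(N^{4/3}/\log N)$ steps. The conflict persists under approximation: for $2\le\alpha\le cN^{1/3}/\log N$, a schedule within a factor $\alpha$ of the optimal time exceeds the optimal distance by a fraction $\Omega((\alpha\log\alpha)^{-3})$. The cause is that random holes leave few disjoint, nearly horizontal shortest paths.

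## I. INTRODUCTION

In this paper, we ask how much time distance optimality costs on a typical grid with holes. Yu and LaValle [1] proved that $n$ indistinguishable agents on a connected graph can reach any formation with minimum total distance in $n+\ell-1$ steps, $\ell$ being the largest distance from an initial vertex to a goal. Their tight example has a built-in bottleneck, and their example separating distance from time is made by hand. In simulations, they saw no loss from adding holes to a grid. We show that, on large grids, arbitrarily sparse random holes change the picture. They create no bottleneck: every formation is reachable in $O(N)$ steps (Theorem 4). Yet a swarm of $\Theta(N^2)$ agents that crosses the grid nearly horizontally needs $\Omega(N^{4/3}/\log N)$ steps to do so with minimum distance. To finish in $O(N)$ steps, it must travel farther by a constant factor (Theorem 10 and Corollary 11). The results hold with high probability, in two dimensions, for each fixed hole density below a small absolute constant.

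Time and distance can each be optimized by network flow [2], and their conflict on particular graphs is known, even for trees [1], [3]. On full grids, and on grids with regular obstacle patterns, research has concentrated on constant factor guarantees [4], [5]. For minimum cost flows in random media, the existence of a limiting cost is proved in [6], [7]. We know of no earlier lower bound on the tradeoff between time and distance on a random grid.

The closest mathematical work is that of Dembin, Elboim and Peled [8] on planar first-passage percolation with absolutely continuous edge weights. Under moment and limit shape assumptions, they show that geodesics of length $L$ coalesce when their ends are within $L^{1/8-\epsilon}$. Without the limit shape assumption, they bound the density of geodesics leaving one point, again with exponent $1/8$. We borrow their plan: condition on one geodesic, apply Harris's inequality, perturb a tube around the geodesic, and use planarity to force geodesics close together. With unit edges and holes, shortest paths are far from unique, and removing holes does not shorten a monotone path at all. Lemma 5 and the selection rule in Theorem 9 address these difficulties. We also replace concentration of passage times by a resampling argument (Lemma 6). This gives a spacing of order $L^{1/3}/\log L$ between disjoint, nearly horizontal shortest paths.

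Section II states the problem and gives an example. Section III bounds the optimal distance and the optimal time separately. Section IV bounds the number of disjoint shortest paths, and Section V derives the tradeoff. Section VI concludes.

## II. MODELING FORMATION CONTROL AMONG RANDOM HOLES

### A. Grids, Schedules, and Traversals

Each vertex $v=(x(v),y(v))$ of the grid $\{1,\dots,N\}^2$ is independently a *hole* with probability $p$, and is *free* otherwise. Let $G$ be the largest component of free vertices. Throughout, $0<p\le p_0$ is fixed, and $p_0$ is a sufficiently small absolute constant. Positive constants $c,C$ may depend on $p$ and change from line to line. "With high probability" refers to $N\to\infty$.

An instance consists of disjoint sets $V_I,V_G$ of $n$ initial and $n$ goal vertices of $G$. In each step of a *schedule*, every agent waits or moves along an edge. Two agents may neither share a vertex nor exchange places. At the *convergence time* $T$, the agents occupy $V_G$ in any order. The *distance* $D$ is the total number of moves. Its minimum $D^*$ equals the cost of a cheapest assignment of goals to agents [1]. We let an agent pass through its goal before settling there. This is not allowed in [1], so our lower bounds also hold in that model.

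**Problem 1 (Traversal)** *An instance is a* traversal *if $x\le N/3$ on $V_I$, $x\ge 2N/3$ on $V_G$, and some assignment changes no agent's row by more than $pN/1000$. Given a traversal, determine how small $T$ and $D$ can be simultaneously.*

A schedule need not use that assignment. The *excess* of a walk from $u$ to $v$ is its length minus $x(v)-x(u)$. Right, vertical and left steps contribute $0$, $1$ and $2$ to it, respectively.

### B. A Motivating Example

Enlarge the left-to-right example of [1]: in every row, put agents on the $\lfloor N/4\rfloor$ leftmost vertices of $G$ and goals on the $\lfloor N/4\rfloor$ rightmost. Without holes, all agents march straight to the right, which minimizes both time and distance. With holes, some routes need slightly fewer sidesteps than others. We will see that all the paths of any distance optimal schedule can then be intercepted at just $O(N^{2/3}\log N)$ vertices, where the agents must queue.

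## III. OPTIMIZING DISTANCE AND TIME SEPARATELY

Two vertices are *$*$-adjacent* if their $\ell_\infty$ distance is one. A *cluster* is a maximal $*$-connected set of holes. The cluster of a given vertex has at least $j$ vertices with probability at most $(64p)^j$. Call an $L\times L$ square *tame* if all its clusters have fewer than $\Lambda=\lceil\log L\rceil$ vertices. For small $p$, this has probability at least $1-L^{-20}$. In this section, $L=N$.

The following facts are standard in percolation. The detours in (b) are those of [9].

**Lemma 2** *Take components and clusters within a given rectangle.*

*(a) Suppose both sides have at least $j$ vertices and no $*$-path consists of $j$ holes. Then exactly one free component meets at least $j$ rows or at least $j$ columns, and it meets all rows and columns.*

*(b) Suppose $s,t$ are in the same free component and $\pi$ is any walk between them. Then a free path joins them with length at most $len(\pi)+8\sum|\Gamma|$, summed over the clusters $\Gamma$ that meet $\pi$.*

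*(c) In a square of side $2^j$, a given vertex lies in a free component meeting all rows with probability at least $1-\theta(p)$, where $\theta(p)\to0$ as $p\to0$, uniformly in $j$.*

PROOF. (a) By planar duality, every band of $j$ consecutive rows or columns has a free lengthwise crossing. These crossings lie in one component. Any component that meets $j$ rows or columns crosses such a band the short way, and so meets one of them.

(b) The vertices that are $*$-adjacent to a cluster $\Gamma$ and reachable from $s$ without entering $\Gamma$ form a connected set [10, Theorem 4]. They are free and number at most $8|\Gamma|$. When $\pi$ first reaches a cluster, use this set to skip to the vertex after its last visit to that cluster. Repeat.

(c) Take nested squares of sides $1,2,\dots,2^j$ containing the vertex. If, for each $i\ge1$, the square of side $2^i$ has no $*$-path of $2^{i-1}$ holes, the conclusion follows from (a) by induction. Thus we may take $\theta(p)=\sum_{i\ge1}4^i(8p)^{2^{i-1}}$. □

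In a large tame grid, $G$ consists of the vertices whose components meet at least $\Lambda$ rows or columns. This property depends only on vertices within distance $\Lambda$. By (c) and Hoeffding's inequality, applied to $O(\Lambda)$ classes of independent terms, each row has at least $N/4$ vertices of $G$ in each outer third with high probability. The example above is then a traversal.

We next need the fact that a path can sidestep at a rate strictly below $p$. For deleted edges, the sharp rate is found in [11]. A cruder bound suffices here.

**Lemma 3** *With high probability, $dist(s,t)\le(1+0.82p)\Delta$ for all $s,t\in G$ with $\Delta=x(t)-x(s)\ge N/3$ and $|y(t)-y(s)|\le pN/1000$.*

PROOF. Fix $s,t$ and three consecutive rows containing $s$, extended to the right with independent holes. Step to the middle row and repeat the following cycle, starting from the current column $x$.

Let $x'>x$ be the next column with a hole in the middle row. Choose an outer row whose first hole after column $x'$ is farthest away, and let $x''$ be the column of that hole. Walk right, switch to the chosen row in column $x'-1$, switch back in column $x''-1$, and step to column $x''$.

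The cycle widths are independent and identically distributed, with exponential tails and mean
$$\frac1p+\left(\frac2p-\frac1{2p-p^2}\right)=\frac{2.5-O(p)}p .$$
Each cycle has two vertical steps. On first reaching column $x(t)$, go vertically to $t$. Except with probability $\exp(-N^{\Omega(1)})$, this walk has excess at most $(0.803+O(p))p\Delta+o(N)$.

Apart from the first vertex, every hole visited during the cycles is $*$-adjacent to one of the holes being avoided. Hence Lemma 2(b) charges only for clusters of size at least two that meet the three rows, and for clusters on the initial and final vertical segments. The expected charge is $O(p^2)\Delta+O(1)$.

On a tame grid we may truncate cluster sizes at $\Lambda$. The charge is then bounded by $O(\Lambda)$ sums of independent terms of size $O(\Lambda)$. By Hoeffding's inequality, it exceeds the stated expectation by $N^{3/4}$ with probability $\exp(-N^{\Omega(1)})$. Take $p$ small and sum over $s,t$. □

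The next proof uses an isoperimetric inequality of a kind familiar for percolation clusters [12].

**Theorem 4** *With high probability, every instance on $G$ has a schedule with $T=O(N)$.*

PROOF. Since $N^2\sum_{j\ge\Lambda}(16\sqrt p)^j\to0$, we may assume that every $*$-path with $j\ge\Lambda$ vertices has fewer than $j/2$ holes. Turning $b$ more vertices into holes therefore creates no $*$-path of $2b+\Lambda$ holes.

Let $V$ be the number of vertices of $G$. For a nonempty proper vertex subset $U$, let $\partial U$ be its set of outside neighbors in $G$, and put $b=|\partial U|\ge1$. We claim that
$$\min(|U|,V-|U|)\le128b^2+9b\Lambda^2. \tag{1}$$
This is immediate if $2b+\Lambda>N$. Otherwise, Lemma 2(a) gives a component $H$ of $G-\partial U$ that meets all rows. Any other component, with $b'\ge1$ neighbors in $\partial U$, is already separated from $H$ when only those neighbors are removed. By Lemma 2(a), it has at most $(2b'+\Lambda)^2$ vertices. As $\sum b'\le4b$, these components have total size at most $128b^2+8b\Lambda^2$. Since $H$ is contained in $U$ or disjoint from it, (1) follows.

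As in [2], join $(u,t)$ to $(v,t+1)$ for $0\le t<T$ whenever $u,v$ are equal or adjacent. A family of $n$ vertex-disjoint paths from $V_I\times\{0\}$ to $V_G\times\{T\}$ gives a schedule, because an exchange can be replaced by two waits.

Suppose there is no such family. Menger's theorem gives a separator with time slices $C_0,\dots,C_T$ and $\sum|C_t|<n$. Define
$$U_0=V_I\setminus C_0,\qquad U_{t+1}=(U_t\cup\partial U_t)\setminus C_{t+1}.$$
Then $U_T$ contains no goal. Summing the changes in $|U_t|$ from either end gives
$$|U_t|>\alpha_t:=\sum_{i<t}|\partial U_i|,\qquad V-|U_t|>\beta_t:=\sum_{t\le i<T}|\partial U_i|.$$
At each step, $\alpha_t$ increases and $\beta_t$ decreases by $|\partial U_t|\ge1$. By (1), $\min(\alpha_t,\beta_t)$ lies in $[2^j,2^{j+1})$ for only $O(2^{j/2}+\Lambda^2)$ steps. Summing over $2^j\le N^2$ gives $T=O(N)$. For larger $T$, the family therefore exists. □

## IV. COUNTING DISJOINT SHORTEST PATHS

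A *crossing* of a rectangle is a simple path from its left side to its right side that meets those sides only at its ends. Let $B$ be an $L\times L$ square. A *lane* is a free crossing of $B$ that has excess at most $0.9pL$ and is shortest among the free paths in $B$ with the same ends. Let $Z(B)$ be the largest number of vertex-disjoint lanes. In this section we bound $Z(B)$.

We choose large absolute integers $A$ and $k$ first, then $p_0$, and then a small $c_0=c_0(p)$. The side $L$ is sufficiently large in terms of these. Put
$$R=\lceil10^5k\log L\rceil,\quad w=\left\lfloor\frac L{R+1}\right\rfloor,\quad r=\lceil A/p\rceil,\quad q=\lfloor w/r\rfloor,$$
$$W=\lfloor c_0L^{1/3}/\log L\rfloor,\qquad J=9\Lambda W .$$
When $B$ is tame, Lemma 2(b) joins two vertices of one free component by a free path of length at most $J$, provided they lie in one column and at most $W$ apart. The same holds within any subrectangle.

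A *strip* consists of $w$ consecutive columns of $B$. For $0\le s<w$, the *strips of shift $s$* are the $R$ consecutive disjoint strips beginning at column $s+1$. In every strip, mark off $q$ disjoint *slots* of $r$ consecutive columns.

The *passage* of a left-to-right walk through columns $x_1,\dots,x_2$ ends at its first visit to $x_2$ and begins at its last earlier visit to $x_1$. A passage through a slot is *bent* if it has excess at most $0.96A$ and is longer than the $\ell_1$ distance between its ends. Clearing a bounded region of holes makes it possible to shorten such a passage.

**Lemma 5** *With probability at least $1-L^{-20}$, every free crossing of a strip with excess at most $0.93pw$ has bent passages through at least $q/50$ slots.*

PROOF. Call a vertex $u$ on the left side of a slot *lucky* if a free monotone path crosses the slot from $u$ with at most $0.96A$ vertical steps. Put $\xi_{-1}=x(u)$, and let $\xi_i$ be the first column after $\xi_{i-1}$ with a hole in row $y(u)+i$. By induction, a free up-right path from $u$ stays to the left of $\xi_i$ while in that row. The increments of $\xi_i$ are independent geometric variables. Treating down-right paths likewise, and taking $A$ large, we get
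$$\Pr(u\text{ is lucky})\le2\Pr\big(\mathrm{Bin}(r-1,p)\le0.96A\big)\le e^{-A/3000}.$$

We have $pw\le1.001Aq$. For a crossing as in the statement, the starting rows of its $q$ passages thus have total variation at most $Aq$. There are at most $L(2e(A+1))^q$ such row sequences. Different slots are independent. Hence the probability that some strip has such a sequence with at least $q/100$ lucky vertices is at most
$$L^2\big(4e(A+1)\big)^qe^{-Aq/300000}\le L^2e^{-q}.$$

Outside this event, at most $0.01q$ passages start at lucky vertices, and at most $0.97q$ have excess above $0.96A$. The remaining passages are bent. □

A strip $\Sigma$ is *clean* for a crossing $\gamma$ of $B$ if $\gamma$ has exactly one vertex in each side column of $\Sigma$, say $u$ and $v$. In that case $\gamma\cap\Sigma$ is a single subpath $\gamma_\Sigma$. Let $d_\Sigma$ denote the free distance within $\Sigma$, which may be infinite. A clean strip is *slow* for $\gamma$ if
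$$\Pr\big(d_\Sigma(u,v)<len(\gamma_\Sigma)\big)\ge1-1/k .$$
Here $\gamma$ is held fixed and the holes are sampled afresh. Slowness is therefore a property of the path and the strip alone.

**Lemma 6** *With probability at least $1-L^{-20}$, every lane has fewer than $R/200$ slow strips of each shift.*

PROOF. Fix ends $a,b$ and $j=\lceil R/200\rceil$ strips of one shift. Let $E$ be the event that all these strips are slow for some lane from $a$ to $b$.

Sample the holes outside the strips once, and sample $k$ independent versions of each strip. Choosing one version of each gives $k^j$ configurations. Call a configuration a *peak* if its free distance from $a$ to $b$ is strictly larger than in all the others. There is at most one peak. By symmetry, the first configuration is a peak with probability at most $k^{-j}$.

Condition on a first configuration in $E$, and choose a witnessing lane $\gamma$. With probability at least $(1-1/k)^{(k-1)j}\ge e^{-j}$, every other version of every chosen strip $\Sigma$ contains a free path that is shorter than $\gamma_\Sigma$ and has the same ends. Substituting these paths shortens $\gamma$ in every other configuration, so the first is a peak. It follows that $\Pr(E)\le(e/k)^j$.

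The union bound over ends, shifts and sets of strips is $L^32^R(e/k)^{R/200}$. For large $k$, this is at most $L^3e^{-R}$. □

Extend a crossing $\gamma$ of $B$ by horizontal rays at both ends. The resulting curve divides the plane into the points *above* and *below* $\gamma$. Let $top_\gamma(x)$ be the highest row that $\gamma$ visits in column $x$. If another crossing $\gamma'$ lies above $\gamma$, then $top_{\gamma'}>top_\gamma$ in every column. A vertex $(x,y)$ is *near* $\gamma$ if $|y-top_\gamma(x)|\le W$.

A *test strip* for $\gamma$ is a clean strip $\Sigma$ that is not slow and in which $\gamma_\Sigma$ has excess at most $0.92pw$. A *rival* in a test strip is a crossing $\pi$ of $\Sigma$ such that:

1. $\pi$ lies above $\gamma$, and both its ends are near $\gamma$;
2. $len(\pi)\le len(\gamma_\Sigma)+2J$;
3. at least $q/100$ of its slot passages are bent and contain a vertex near $\gamma$.

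**Lemma 7** *For a fixed crossing $\gamma$ and a test strip $\Sigma$, the probability that some rival is free is at most $1-1/(2k)$.*

PROOF. Let $u,v$ be the ends of $\gamma_\Sigma$. Let $H$ be the event that a free walk in $\Sigma$ joins near vertices on its two sides and has length less than $len(\gamma_\Sigma)-2J$.

By Lemma 2(a) and (c), except with probability $L^{-20}+2\theta(p)\le0.1/k$, the square is tame and both $u$ and $v$ lie in the unique large component of $\Sigma$. If $H$ also occurs, we can join its walk to $u$ and $v$ at total cost at most $2J$. This gives $d_\Sigma(u,v)<len(\gamma_\Sigma)$. Since $\Sigma$ is not slow,
$$\Pr(H)\le1-0.9/k. \tag{2}$$

Tile the slots with blocks of $r$ columns and $2A$ rows, truncated at the boundary. Take a second tiling offset by $A$ rows. Every bent passage lies in a block of one of the tilings. In each tiling, at most $3Ww$ blocks contain a near vertex. Independently clear each of these blocks of all holes with probability $\delta=c_1/\sqrt{Ww}$.

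This barely changes the distribution of the holes. For one tiling, the likelihood ratio is
$$\prod_b\left(1-\delta+\delta\,\frac{\mathbf 1[b\text{ is free}]}{(1-p)^{|b|}}\right).$$
Its second moment is
$$\prod_b\Big(1+\delta^2\big((1-p)^{-|b|}-1\big)\Big)\le\exp\big(3c_1^2(1-p)^{-2Ar}\big).$$
For small $c_1(p)$, the total variation distance is thus at most $0.05/k$. Applying the same random operation to two distributions cannot increase their distance, so the two tilings together contribute at most $0.1/k$.

Suppose a free rival exists before clearing, and choose one. Assign to each passage counted in condition 3 a block containing it. These blocks lie in different slots. The number cleared is binomial with mean at least
$$\frac{\delta q}{100}\ge\frac{c_1}{200r}\sqrt{\frac wW}\ge10J .$$
The last inequality holds for small $c_0$, because $w/(\Lambda^2W^3)\ge c/c_0^3$. With probability $1-o(1)$, more than $4J$ of the blocks are cleared. Replacing the corresponding passages by monotone paths then produces $H$.

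By (2), $(1-o(1))\Pr(\text{some rival is free})\le1-0.8/k$, which proves the lemma. □

Say that a crossing $\gamma'$ *shadows* $\gamma$ if, for some shift, $\gamma$ has at least $R/100$ test strips and $\gamma'$ contains a rival in all but at most $R/(400k)$ of them.

For fixed $\gamma$, let $F(\gamma)$ be the event that, for some shift with at least $R/100$ test strips, all but at most $R/(400k)$ of them contain a free rival. This event occurs whenever a free crossing shadows $\gamma$. It depends only on vertices above $\gamma$, and removing holes preserves it. Disjoint strips are independent, so Lemma 7 and the Chernoff bound give
$$\Pr(F(\gamma))\le Le^{-R/(1600k)}\le L^{-20}. \tag{3}$$

**Lemma 8** *Suppose $B$ is tame and the conclusions of Lemmas 5 and 6 hold. If a lane $\gamma'$ lies above a lane $\gamma$ and $\sum_x(top_{\gamma'}(x)-top_\gamma(x))\le pWL$, then $\gamma'$ shadows $\gamma$.*

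PROOF. Call a column *bad* if either lane has more than one vertex in it, or if their tops differ by more than $W$. A lane has at most $L+pL$ vertices, so at most $3pL$ columns are bad.

Call a strip *spoiled* if it has a bad side column or more than $w/200$ bad columns. By averaging, some shift has at most $6pL/w$ strips with a bad side. Every shift has at most $600pL/w$ strips of the second kind. Since $L/w=(1+o(1))R$, we can fix a shift with at most $700pR\le R/(400k)$ spoiled strips.

The unspoiled strips are clean for both lanes. In at most $0.9L/(0.92w)\le0.98R$ of them, $\gamma$ has excess above $0.92pw$. Fewer than $R/200$ are slow. Hence at least $R/100$ are test strips.

It remains to show that $\gamma'_\Sigma$ is a rival in each unspoiled test strip $\Sigma$. Condition 1 is immediate. Both lanes lie in the same free component of $B$, so the corresponding ends of $\gamma_\Sigma$ and $\gamma'_\Sigma$ are at free distance at most $J$. Since $\gamma'$ is shortest, condition 2 follows.

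In particular, $\gamma'_\Sigma$ has excess at most $0.92pw+2J\le0.93pw$. By Lemma 5, it has at least $q/50$ bent passages. At most $w/(200r)\le q/100$ slots consist entirely of bad columns. In every other slot, the passage contains a near vertex. This gives condition 3. □

We cannot apply (3) directly to a lane, because lanes depend on the holes. The final step selects lanes in such a way that this dependence works in our favor.

**Theorem 9** *For $L\ge L_0(p)$, with probability at least $1-L^{-10}$,*
$$Z(B)\le CL^{2/3}\log L .$$

PROOF. Let $m=\lceil2L/(pW)\rceil+1=O(L^{2/3}\log L)$. Order all crossings by length, break ties by the signed area $\int_\gamma y\,dx$, and break remaining ties by a fixed rule.

Fix distinct left ends $a_1,\dots,a_m$, listed from bottom to top, and right ends $b_1,\dots,b_m$. Let $\gamma_j$ be the first free crossing from $a_j$ to $b_j$ that is disjoint from $\gamma_{j-1}$, with no constraint for $j=1$. Stop if there is none. Each selected crossing lies above the preceding ones.

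Condition on $\gamma_1=g_1,\dots,\gamma_j=g_j$. This says that the $g_i$ are free and that every earlier candidate at each stage contains a hole. Given the first requirement, the other vertices are independent, and adding holes preserves the second requirement. The event $F(g_j)$ involves no vertex of $g_1,\dots,g_j$.

Harris's inequality [13] states that increasing and decreasing events of independent variables are negatively correlated. With (3), it bounds the conditional probability that $\gamma_{j+1}$ exists and shadows $\gamma_j$ by $L^{-20}$. Shadowing is determined by the two paths, so these bounds multiply. The probability that, for some choice of ends, at least $(m-1)/2$ consecutive pairs shadow is therefore at most
$$L^{2m}\,2^m\,L^{-10(m-1)}\le L^{-20}. \tag{4}$$

Now suppose there are disjoint lanes $\lambda_1,\dots,\lambda_m$, listed from bottom to top, and run the selection with their ends. We claim that each $\gamma_j$ exists, is a lane, and has no vertex above $\lambda_j$.

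By induction, $\lambda_j$ avoids $\gamma_{j-1}$ and is a candidate. Thus $\gamma_j$ exists, has the same length as $\lambda_j$, and is a lane. Suppose it has an excursion above $\lambda_j$, from $u$ to $v$. Both paths are shortest paths from $a_j$, so $u$ precedes $v$ on $\lambda_j$ and the two subpaths have equal length. Replacing the excursion by the subpath of $\lambda_j$ gives a shortest walk, hence a simple path, which is again a candidate. The excursion followed by the reversed subpath is a clockwise simple loop, so the replacement strictly decreases the signed area. This contradicts the choice of $\gamma_j$ and proves the claim.

The gaps between consecutive tops sum to at most $L^2$ over all columns and pairs. At least half of the pairs therefore have gap sum at most $2L^2/(m-1)\le pWL$. Under the hypotheses of Lemma 8, all these pairs shadow. Together with (4), this gives $\Pr(Z(B)\ge m)\le4L^{-20}$. □

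## V. THE TRADEOFF BETWEEN DISTANCE AND TIME

A nearly distance optimal schedule follows exact shortest paths over most short stretches. Applying Theorem 9 at the scale of those stretches gives the main result.

**Theorem 10** *For each $0<p\le p_0$ there is $c>0$ such that, with high probability, the following holds for every traversal and every schedule. If $K=\max(2,TN/n)$ satisfies $K\le cN^{1/3}/\log N$, then*
$$D\ge\left(1+\frac c{(K\log K)^3}\right)D^* .$$

PROOF. We may assume $L_0\ge1/p$. For each $L_0\le L\le N/1000$, cut the grid into consecutive bands of $L$ columns, ignoring any remainder. Cover each band by $L\times L$ squares spaced $\lfloor L/2\rfloor$ rows apart, together with its topmost square. This gives at most $3(N/L)^2$ squares, forming at most four families of disjoint squares. With high probability, for all these $L$,
$$\sum_B\big(30Z(B)+1\big)\le C(N/L)^2L^{2/3}\log L. \tag{5}$$
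For $L\ge N^{1/3}$, this follows from Theorem 9 and a union bound. For smaller $L$, Hoeffding's inequality shows that at most $N^2/L^3$ squares violate the bound of Theorem 9, except with probability $4\exp(-cN^{2/3})$. Each such square has $Z(B)\le L$. We assume (5) and the conclusion of Lemma 3. The rest of the proof is deterministic.

Let $X=\sum_{V_G}x-\sum_{V_I}x$. Then $X\ge nN/3$ and $D^*\le(1+0.82p)X$. Minimum cost flow duality gives an integer function $h$ on $G$ that changes by at most one along each edge and satisfies $\sum_{V_G}h-\sum_{V_I}h=D^*$. Call a move *tight* if it raises $h$ by one. A path of tight moves is a shortest path in $G$. Moreover,
$$D-D^*=\sum_{\text{moves }u\to v}\big(1-h(v)+h(u)\big),$$
so at most $D-D^*$ moves are not tight.

Suppose that $D-D^*\le X/(100L)$ for some $L$ in the above range. The agents' walks then have total excess $D-X\le0.83pX$. For each agent, take its passage through every band lying between its initial and final columns. There are at least $X/L-2n\ge0.994X/L$ such passages. At most $0.955X/L$ have excess above $0.87pL$, and at most $0.01X/L$ contain a move that is not tight. At least $X/(50L)$ passages remain. Each is a crossing of one of the squares, to which we assign it.

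Suppose $M_B$ passages are assigned to $B$. A vertex lies on at most $T+1$ of them, because it holds at most one agent at each time. Giving each passage weight $1/(T+1)$ yields a flow across $B$ on tight moves that respects unit vertex capacities. Scale its value down to $f=\lfloor M_B/(T+1)\rfloor$, and use excess as cost.

By integrality of minimum cost flows, the directed edges of these passages contain $f$ vertex-disjoint crossings with average excess at most $0.87pL$. At least $f/30$ of them have excess at most $0.9pL$. Being tight, these are lanes. Thus $M_B\le(T+1)(30Z(B)+1)$. Summing over $B$ and using (5),
$$\frac{nN}{150L}\le C(T+1)N^2L^{-4/3}\log L,\qquad\text{so}\qquad\frac{L^{1/3}}{\log L}\le C'K. \tag{6}$$

Take $L=\lceil(C''K\log K)^3\rceil$. For a sufficiently large constant $C''$, we have $L\ge L_0$ and (6) fails for every $K\ge2$. The hypothesis on $K$ ensures $L\le N/1000$. Hence $D-D^*>X/(100L)\ge D^*/(200L)$. □

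**Corollary 11** *Fix $0<p\le p_0$ and $a>0$. There is $c=c(p,a)>0$ such that, with high probability, every traversal with $n\ge aN^2$ has the following properties.*

1. *Its optimal convergence time $T^*$ is $\Theta(N)$.*
2. *Every distance optimal schedule has $T\ge cN^{4/3}/\log N$.*
3. *If $2\le\alpha\le cN^{1/3}/\log N$, every schedule with $T\le\alpha T^*$ has $D\ge\big(1+c(\alpha\log\alpha)^{-3}\big)D^*$.*

PROOF. Every agent travels at least $N/3$, so the first statement follows from Theorem 4. If $D=D^*$, Theorem 10 forces $TN/n>cN^{1/3}/\log N$, which gives the second. For the third, apply Theorem 10 with $K=O(\alpha)$. □

The same proof gives the intercepting set promised in Section II-B. Take $m$ vertex-disjoint tight paths from $V_I$ to $V_G$ in the union of the paths of a distance optimal schedule. For this deduction we need a restriction on the traversal: every initial vertex must be within $pN/1000$ rows of every goal. Then Lemma 3 applies to all $m$ paths, and the count above, with $L=\lfloor N/1000\rfloor$ and one path per vertex, gives $m=O(N^{2/3}\log N)$. Menger's theorem supplies the set. The example of Section II-B uses all rows and does not meet this restriction, so **the statement made there about intercepting all paths must be narrowed to such bands of rows**. Theorem 10 and Corollary 11 do not use that statement, and they apply to the full example.

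## VI. CONCLUSION AND OPEN PROBLEMS

The conflict between distance and time found in [1] does not require a specially built graph. For a dense, nearly horizontal traversal, every sufficiently small fixed density of random holes makes distance optimality slower by a factor $\Omega(N^{1/3}/\log N)$. Conversely, a schedule within a constant factor of the optimal time must give up a constant fraction in distance.

We have not proved matching upper bounds. For these traversals, the best distance optimal convergence time lies between $\Omega(N^{4/3}/\log N)$ and the $O(N^2)$ guarantee of [1]. The predicted coalescence exponent $2/3$, discussed in [8], suggests $N^{5/3}$, but this is only a heuristic. Our constant $p_0$ is also far below the obstacle densities used in experiments, and it remains open whether the separation holds up to the percolation threshold. Finally, planarity is what forces disjoint lanes to run close together, so three-dimensional grids will need a different argument.
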